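# Recovering time-dependent coefficients from one snapshot in time-space fractional convection-diffusion equations of irrational spatial order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the solution of a time-space fractional convection-diffusion equation at one instant determines the past values of its velocity $\gamma(t)$ and its diffusion coefficients $d_\pm(t)$. On the real line, with a first-order time derivative, only their time averages can be found. We prove uniqueness for a Caputo order $\alpha\in(0,1)$, an irrational spatial order $\beta\in(1,2)$ and $d=d_++d_-$ bounded away from zero, within each of four classes:

- bounded measurable $\gamma$ and constant $d_\pm$;
- bounded measurable $d_\pm$ and constant $\gamma\ne0$;
- analytic coefficients with $d_+/d$ constant, under an explicit generic condition;
- three smooth coefficients with $\gamma/d$ nonvanishing and strictly monotone, provided $1/\alpha\notin\mathbb N$.

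On the line without a source, any known nonzero $L^2$ initial datum will do. On a bounded interval we assume in addition that the coefficients have Gevrey order less than $1/\alpha$ and that the initial datum has an interior singularity. The snapshot near that singularity then suffices, even with an unknown source that is smooth in space there.

*AMSC (2020)*: 35R30, 35R11, 33E12.

## 1 Introduction

Fractional differential equations are a standard description of transport that does not obey Fick's law [1, 2], for instance of tracers in groundwater [3]. Gu, Huang, Ji, Carpentieri and Alikhanov [4] constructed a second order scheme and fast Toeplitz solvers for the time-space fractional convection-diffusion equation (TSFCDE)

$$
\begin{cases}
\partial^\alpha_{0,t}u=\gamma(t)u_x+d_+(t)\,{}_aD_x^\beta u+d_-(t)\,{}_xD_b^\beta u+f(x,t),& a<x<b,\ 0<t\le T,\\
u(x,0)=\phi(x),\qquad u(a,t)=u(b,t)=0 .
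\end{cases}\tag{1.1}
$$

Here $\partial^\alpha_{0,t}$ is the Caputo derivative, and ${}_aD_x^\beta$, ${}_xD_b^\beta$ are the left and right Riemann–Liouville derivatives. We take $0<\alpha<1$ and $1<\beta<2$. The triple $(\gamma,d_+,d_-)$ is always real, bounded and measurable, with $d_\pm\ge0$ and $d:=d_++d_-\ge d_0>0$.

A particular feature of (1.1) is that its coefficients depend on time alone. For $\alpha=1$ on the real line with $f=0$, the final state depends only on $\int_0^T\gamma$ and $\int_0^Td_\pm$. A plume that drifts left and then right cannot be distinguished from one that never drifts. For $\alpha<1$ the equation has memory, so it is natural to ask whether the single profile $u(\cdot,T)$ records the whole history of the coefficients.

Inverse problems for fractional diffusion are surveyed in [5]. Time-dependent coefficients are usually recovered from observations made throughout the time interval, as in Zhang [6] for a diffusion coefficient and Sun, Yan and Wei [7] for a convection coefficient. Terminal data are usually reserved for unknowns that depend on $x$; see [8] for recent work.

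Memory allows exceptions to this rule. The closest earlier result known to us is that of Janno and Kinash [9], who recover the order and a time-dependent source factor from final data. That factor enters the solution linearly. Janno and Kian [10] determine sources from measurements on a short final time interval, and one of their theorems uses an irrational order to separate unknowns. Kian and Uhlmann [11] exploit memory to recover several time-dependent coefficients of a hyperbolic equation with nonlocal attenuation. We know of no published result that recovers the coefficients of (1.1) from one instant.

In this paper we prove global uniqueness for this nonlinear problem when $\beta$ is irrational and the two triples being compared satisfy one of the following conditions. We write $P=\gamma/d$.

- **(a)** In both triples $d_+$ and $d_-$ are constant.
- **(b)** In both triples $\gamma$ is a nonzero constant.
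- **(c)** Both triples are real-analytic on $[0,T]$, and $d_+/d$ is constant in each. In the first triple, $P(T)\ne P(0)$, and $P'(t)\ne0$ whenever $P(t)=P(0)$.
- **(d)** Both triples are in $C^\infty[0,T]$, and in each $P$ is strictly monotone and has no zero. Moreover $1/\alpha\notin\mathbb N$.

The constants in (a)–(c) are not assumed known, and no smallness is required. Theorem 3.3 treats the line with $f=0$ and any $\phi\ne0$. Theorem 4.1 treats (1.1) itself, for coefficients of Gevrey order less than $1/\alpha$, a datum $\phi$ with an interior singularity, and a source that is smooth in $x$ near it.

The rest of the paper is arranged as follows. Section 2 encodes the snapshot in an entire function of two variables and studies its asymptotics. Section 3 proves a completeness theorem for products of Mittag-Leffler functions and recovers the coefficients on the line. Section 4 deals with bounded intervals. Section 5 gives examples, including a partial result for rational $\beta$, and Section 6 concludes.

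## 2 The solution at the final time

### 2.1 Reduction to a scalar equation

Let $\omega_\mu(t)=t_+^{\mu-1}/\Gamma(\mu)$ and $J^\alpha v=\omega_\alpha*v$. Let $D^\alpha$ be the inverse of $J^\alpha$ on distributions supported in $[0,\infty)$. Put
$$\mathcal E_z(t)=t^{\alpha-1}E_{\alpha,\alpha}(zt^\alpha),\qquad
H(z)=\begin{cases}\operatorname{Re}z^{1/\alpha},&|\arg z|\le\alpha\pi/2,\\0,&\text{otherwise.}\end{cases}$$
We use the following standard facts about Mittag-Leffler functions [1, 12].

1. The Laplace transforms of $\mathcal E_z$ and $E_\alpha(zt^\alpha)$ are $1/(s^\alpha-z)$ and $s^{\alpha-1}/(s^\alpha-z)$. Hence $y=y_0+J^\alpha(zy+f)$ is equivalent to $y=y_0E_\alpha(zt^\alpha)+\mathcal E_z*f$.
2. For $m\ge0$, the functions $E_\alpha(-mt^\alpha)$ and $\mathcal E_{-m}(t)$ are positive and nonincreasing. Also $m\int_0^\infty\mathcal E_{-m}\le1$ and $\mathcal E_{-m}(t)\le Ct^{\alpha-1}/(1+mt^\alpha)$.
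3. As $x\to+\infty$, we have $E_\alpha(x^\alpha)\sim e^x/\alpha$, $E_\alpha(-x)\asymp x^{-1}$ and $E_{\alpha,\alpha}(-x)\asymp x^{-2}$. For all complex $z$, $|E_{\alpha,\alpha}(z)|\le C(1+|z|)^{1/\alpha}e^{H(z)}$.

For complex $q\in L^\infty(0,T)$, let $y_q$ be the solution of
$$y_q=1+J^\alpha(qy_q).$$
Its Neumann series shows that $y_q\in C[0,T]$ is an entire function of $q$, and that $|y_q|\le E_\alpha(\|q\|_\infty T^\alpha)$.

**Lemma 2.1.** *Let $q\in L^\infty$ with $\operatorname{Re}q\le-m\le0$, let $f\in L^1$, and let $y=y_0+J^\alpha(qy+f)$. Then $|y|\le|y_0|+\mathcal E_{-m}*|f|$.*

**Proof.** For $M>0$ we have $|q+M|\le M-m+\epsilon_M$, where $\epsilon_M=\|q\|_\infty^2/(2M)$. By facts 1 and 2,
$$|y|\le|y_0|E_\alpha(-Mt^\alpha)+\mathcal E_{-M}*\big((M-m+\epsilon_M)|y|+|f|\big).$$
Iterating this positive Volterra inequality gives
$$|y|\le|y_0|E_\alpha((\epsilon_M-m)t^\alpha)+\mathcal E_{\epsilon_M-m}*|f|.$$
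Let $M\to\infty$. $\square$

Let $L(t)$ be the Fourier multiplier with symbol
$$\lambda(t,\xi)=i\xi\gamma(t)+d_+(t)(i\xi)^\beta+d_-(t)(-i\xi)^\beta .$$
On functions extended by zero outside $(a,b)$, it acts in $(a,b)$ as the spatial operator of (1.1). For $\xi>0$,
$$\lambda=i\xi\gamma-\xi^\beta p,\qquad p:=|\cos\tfrac{\pi\beta}2|\,(d_++d_-)-i\sin\tfrac{\pi\beta}2\,(d_+-d_-).$$
Thus the complex function $p$ determines $d_+$ and $d_-$.

Let $\phi\in L^2(\mathbb R)$ be real. We say that $u\in L^\infty(0,T;L^2(\mathbb R))$ *solves the TSFCDE on an open interval $I$* if
$$u=\phi+J^\alpha(Lu+f)\quad\text{in }\mathcal D'(I)\text{ for almost every }t. \tag{2.1}$$
For $I=\mathbb R$ and $f=0$, the unique solution is given by $\hat u(\xi,t)=y_{\lambda(\cdot,\xi)}(t)\hat\phi(\xi)$. By Lemma 2.1 and dominated convergence it lies in $C([0,T];L^2)$.

We introduce the entire function
$$\mathcal Y(z_1,z_2)=y_{z_1\gamma+z_2p}(T)=\sum_{m,n\ge0}a_{mn}z_1^mz_2^n .$$
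The snapshot on the line is then
$$\hat u(\xi,T)=Y(\xi)\hat\phi(\xi),\qquad Y(\xi)=\mathcal Y(i\xi,-\xi^\beta)\ \ (\xi>0),\qquad Y(-\xi)=\overline{Y(\xi)}. \tag{2.2}$$

### 2.2 Behaviour for large coefficients

For $\sigma>1$, the Gevrey class $G^\sigma[0,T]$ consists of the smooth functions with $\|q^{(j)}\|_\infty\le C^{j+1}j!^\sigma$. It contains the analytic functions and also cutoff functions [13]. It is closed under products and under reciprocals of nonvanishing functions, and its elements extend to $\mathbb R$ within the class [14].

**Lemma 2.2.** *Let $q\in C^\infty[0,T]$ with $\operatorname{Re}q>0$. There are numbers $c_n(q)$ such that, for all $N\ge1$ and $\Lambda>0$,*
$$\Big|y_{-\Lambda q}(T)-\sum_{n=1}^Nc_n(q)\Lambda^{-n}\Big|\le C_N\Lambda^{-N}. \tag{2.3}$$
*The first two are*
$$c_1(q)=\frac{\omega_{1-\alpha}(T)}{q(T)},\qquad c_2(q)=-\frac1{q(T)}D^\alpha\Big(\frac{\omega_{1-\alpha}}q\Big)(T).$$
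*The constants $C_N$ are locally uniform when $q$ varies in a finite-dimensional space. If $q\in G^\sigma$, one may take $C_N=C^NN^{\sigma\alpha N}$.*

**Proof.** Extend $q$ to a neighbourhood of $[0,T']$, where $T<T'<3T/2$, keeping its regularity and $\operatorname{Re}q>0$. Write $y=y_{-\Lambda q}$.

We first bound the derivatives of $y$ by dilating time, a device also used in [15]. For $\kappa\in[\frac12,1]$, the function $y(\kappa t)$ equals $y_{-\Lambda q_\kappa}(t)$, where $q_\kappa(t)=\kappa^\alpha q(\kappa t)$. It is therefore smooth in $\kappa$. Let $y_j$ be its $j$th derivative in $\kappa$. Lemma 2.1 and fact 2 give $\|y_0\|_\infty\le1$ and
$$\|y_j\|_\infty\le C\sum_{l<j}\binom jl\|\partial_\kappa^{j-l}q_\kappa\|_\infty\|y_l\|_\infty ,$$
with $C$ independent of $\Lambda$. Taking $t=T'$ shows that $y$ is bounded in $C^\infty[T'/2,T']$ uniformly in $\Lambda$. If $q\in G^\sigma$, induction gives $\|y_j\|_\infty\le B^jj!^\sigma$ for a large $B$, so the bound is uniform in $G^\sigma$ as well.

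Choose a compactly supported $\theta$, as regular as $q$, with $\theta=1/q$ near $[0,T']$. Put $A=\theta D^\alpha$ and $1_+=1_{[0,\infty)}$, and extend $y$ by zero to $t<0$. Then $y=\Lambda^{-1}A(1_+-y)$ on $(-\infty,T')$, and so
$$y=\sum_{n=1}^N(-1)^{n-1}\Lambda^{-n}A^n1_++(-\Lambda)^{-N}A^Ny .$$
All terms are smooth near $T$, because the kernel of $D^\alpha$ is smooth away from the origin. Set $c_n=(-1)^{n-1}(A^n1_+)(T)$. It remains to bound $(A^Ny)(T)$.

Take a $G^\sigma$ cutoff $\chi$ supported in $(T'/2,T')$ and equal to $1$ near $[3T/4,T]$. By causality we may replace $y$ by $v_0+v_1$, where $v_0=\chi y$ and $v_1=(1-\chi)y1_{[0,3T/4]}$. Write $\theta(t)=\int\tilde\theta(\zeta)e^{i\zeta t}d\zeta$. Commuting the exponentials with $D^\alpha$ gives
$$A^Nv=\int_{\mathbb R^N}\prod_{j=1}^N\tilde\theta(\zeta_j)\;e^{i(\zeta_1+\dots+\zeta_N)t}\,m_\zeta(\partial_t)v\,d\zeta ,$$
where $m_\zeta(\partial_t)$ is the causal convolution with Laplace symbol
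$$m_\zeta(s)=\prod_{j=0}^{N-1}(s+i\zeta_1+\dots+i\zeta_j)^\alpha .$$
With $R=\sum_{j=1}^N|\zeta_j|$ we have $|m_\zeta(s)|\le(|s|+R)^{\alpha N}$.

For $v_0$, invert the Laplace transform on the line $\operatorname{Re}s=1$. For $v_1$, we need the convolution kernel only at times in $[T/4,T]$. There it is the integral of $e^{st}m_\zeta(s)/(2\pi i)$ over the boundary of the half-strip $\{\operatorname{Re}s\le1,\ |\operatorname{Im}s|\le R+1\}$, which contains all the branch cuts. The two estimates together give
$$|(A^Ny)(T)|\le C\int_{\mathbb R^{N+1}}\Big(3+2\sum_{j=0}^N|\zeta_j|\Big)^{\alpha N+1}\eta(\zeta_0)\prod_{j=1}^N|\tilde\theta(\zeta_j)|\,d\zeta .$$
Here $\eta(\zeta)=|\tilde v_0(1+i\zeta)|+e^{-T|\zeta|/4}$, and $\tilde v_0$ is the Laplace transform of $v_0$.

Both $\eta$ and $\tilde\theta$ decrease rapidly, uniformly in $\Lambda$ and locally uniformly in $q$. This proves (2.3). In the Gevrey case both are bounded by $Ce^{-2c|\zeta|^{1/\sigma}}$. Since $x^{1/\sigma}$ is subadditive, the integral is at most
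$$C^{N+1}\sup_{x\ge0}(3+2x)^{\alpha N+1}e^{-cx^{1/\sigma}}\le C_*^NN^{\sigma\alpha N}.\qquad\square$$

**Lemma 2.3.** *For complex $q\in C[0,T]$,*
$$\limsup_{k\to\infty}k^{-1}\log|y_{k^\alpha q}(T)|\le\int_0^TH(q(t))\,dt .$$
*If $q$ is real, the limit exists and equals $\int_0^Tq_+^{1/\alpha}dt$.*

**Proof.** Write $y=y_{k^\alpha q}$ with $k\ge1$, and fix $\epsilon>0$. By fact 3,
$$K_0=\sup_{c\in q([0,T])}\int_0^\infty|\mathcal E_c(t)|e^{-(H(c)+\epsilon)t}dt<\infty .$$
Take a partition $(t_j)$ such that $q$ oscillates by at most $1/(2K_0)$ on each subinterval. On $[t_j,t_{j+1}]$ put $c=q(t_j)$ and
$$B(t)=1+k^\alpha\int_0^{t_j}\omega_\alpha(t-s)q(s)y(s)\,ds.$$
Then $|B|\le Ck^\alpha\max_{[0,t_j]}|y|$, and fact 1 gives
$$y(t)=B(t)+\int_{t_j}^tk\,\mathcal E_c(k(t-s))\big(cB+(q-c)y\big)(s)\,ds .$$
In the maximum norm with weight $e^{-k(H(c)+\epsilon)(t-t_j)}$, the term containing $y$ has at most half the norm of $y$. Hence
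$$\max_{[0,t_{j+1}]}|y|\le Ck^\alpha e^{k(H(c)+\epsilon)(t_{j+1}-t_j)}\max_{[0,t_j]}|y| .$$
Multiply these inequalities and let $k\to\infty$. Refining the partition and letting $\epsilon\to0$ gives the upper bound.

Now let $q$ be real, and put $M=k^\alpha(1+\|q\|_\infty)$. The equation
$$y=E_\alpha(-Mt^\alpha)+\mathcal E_{-M}*((k^\alpha q+M)y)$$
has positive data and a positive kernel, so $y>0$. Take disjoint intervals $[s_j,t_j]$, $1\le j\le J$, in increasing order, on which $q\ge q_j>0$. Set
$$S_j=E_\alpha(-MT^\alpha)+M\mathcal E_{-M}(T)\sum_{l<j}\int_{s_l}^{t_l}y .$$
For $t\in[s_j,t_j]$, fact 2 gives
$$y(t)\ge S_j+(k^\alpha q_j+M)\int_{s_j}^t\mathcal E_{-M}(t-s)y(s)\,ds.$$
Iteration yields
$$y(t)\ge S_j\Big(1+(k^\alpha q_j+M)\int_0^{t-s_j}\mathcal E_{k^\alpha q_j}\Big)\ge S_jE_\alpha\big(k^\alpha q_j(t-s_j)^\alpha\big).$$
By fact 3, for large $k$ we have $S_1\ge ck^{-\alpha}$ and
$$S_{j+1}\ge ck^{-\alpha-1}e^{kq_j^{1/\alpha}(t_j-s_j)}S_j.$$
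Since $y(T)\ge S_{J+1}$, the lower limit is at least $\sum_jq_j^{1/\alpha}(t_j-s_j)$. Such sums approximate $\int q_+^{1/\alpha}$. $\square$

## 3 Uniqueness on the real line

### 3.1 Completeness of products of Mittag-Leffler functions

For $h\in L^\infty(0,T)$, define
$$F_h(z)=\partial_wy_{z+wh}(T)\big|_{w=0}=\int_0^T\mathcal E_z(T-t)\,E_\alpha(zt^\alpha)\,h(t)\,dt .$$
When $\alpha=1$, this is $e^{zT}\int h$. We show that for $\alpha<1$ it determines $h$.

Reducing an inverse problem to completeness of products of solutions is an idea of Borg [16]. Mittag-Leffler functions of order $1<\alpha<2$ occur in the linearized spectral problem of Jin and Rundell [17]. The weight we need is related to the remainder in the fractional binomial formula of Hara and Hino [18]. It is
$$\psi(\theta)=\frac{\sin\pi\alpha}\pi\,\frac{(1+x)x^\alpha}{1-2x^\alpha\cos\pi\alpha+x^{2\alpha}},\qquad x=\frac\theta{1-\theta},\quad0<\theta<1 .$$
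Note that $\psi(\theta)\asymp\theta^\alpha(1-\theta)^{\alpha-1}$.

**Lemma 3.1.** *Let $(Kh)(r)=\int_0^1\psi(\theta)\,[h(T-r+r\theta)-h(r\theta)]\,d\theta$. Then*
$$F_h(z)=\frac{\mathcal E_z(T)}\alpha\int_0^Th(t)\,dt+\int_0^T\mathcal E_z(T-r)(Kh)(r)\,dr. \tag{3.1}$$

**Proof.** The function
$$S(s)=\frac1{\alpha(1-s)}-\frac1{1-s^\alpha}$$
is holomorphic off $(-\infty,0]$, bounded near $0$, and $O(|s|^{-\alpha})$ at infinity. Cauchy's formula around the cut, followed by the substitution $x=\theta/(1-\theta)$, gives
$$S(s)=\frac1\pi\int_0^\infty\operatorname{Im}\frac1{1-x^\alpha e^{i\pi\alpha}}\,\frac{dx}{s+x}=\int_0^1\frac{\psi(\theta)\,d\theta}{(1-\theta)s+\theta}. \tag{3.2}$$

Take $h(t)=e^{-ct}$ with $c>0$, and take the Laplace transform of both sides of (3.1) with respect to $T$. With $s_1=s+c$, the left side becomes
$$\frac{s_1^{\alpha-1}}{(s^\alpha-z)(s_1^\alpha-z)}.$$
The right side becomes
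$$\Big(\frac1{s^\alpha-z}-\frac1{s_1^\alpha-z}\Big)\Big(\frac1{\alpha c}-\int_0^1\frac{\psi(\theta)\,d\theta}{s+c\theta}\Big).$$
By (3.2) at the point $s/s_1$, the second factor equals $s_1^{\alpha-1}/(s_1^\alpha-s^\alpha)$. The two transforms therefore agree.

The exponentials span a dense subspace of $C[0,T]$. The identity extends to $L^\infty$ by bounded almost everywhere convergence. $\square$

**Lemma 3.2.** *We have $\psi'>0$ on $(0,1)$.*

**Proof.** With $x=e^v$,
$$\frac{d\log\psi}{dv}=\frac1{1+e^{-v}}-\frac{\alpha\sinh\alpha v}{\cosh\alpha v-\cos\pi\alpha}.$$
This is positive for $v\le0$. For $v>0$ the first fraction exceeds $\frac12$, and we distinguish two cases.

If $\alpha\le\frac12$, the Cauchy–Schwarz inequality gives $\cos\pi\alpha+\sin\pi\alpha\sinh\alpha v\le\cosh\alpha v$. The second fraction is then at most $\alpha/\sin\pi\alpha\le\frac12$.

If $\alpha>\frac12$, put $c=-\cos\pi\alpha\ge2\alpha-1$ and $\tau=e^{-\alpha v}$. The linear inequality $\alpha(1+\tau)\le1+2c\tau$ holds at $\tau=0$ and $\tau=1$, hence in between. So the second fraction is
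$$\frac{\alpha(1-\tau^2)}{1+2c\tau+\tau^2}<\frac\alpha{1+2c\tau}\le\frac1{1+\tau}\le\frac1{1+e^{-v}}.\qquad\square$$

**Theorem 3.1.** *If $h\in L^\infty(0,T)$ and $F_h\equiv0$, then $h=0$. Equivalently, the products $\mathcal E_z(T-t)E_\alpha(zt^\alpha)$, $z\in\mathbb C$, span a dense subspace of $L^1(0,T)$.*

**Proof.** Expand (3.1) in powers of $z$. The finite measure
$$\alpha^{-1}T^{\alpha-1}\Big(\int_0^Th\Big)\delta_T+t^{\alpha-1}(Kh)(T-t)\,dt \tag{3.3}$$
annihilates $t^{\alpha n}$ for every $n\ge0$. By the Weierstrass theorem it vanishes, so $\int h=0$ and $Kh=0$. It is enough to show that $Kh=0$ forces $h$ to be constant. We may assume $h$ is real.

Put $\Psi_1(x)=\psi(e^{-x})$ and $\Psi_2(x)=\psi(1-e^{-x})$ for $x>0$. By Lemma 3.2, $\Psi_1$ decreases to zero, while $\Psi_2(0+)=0$ and $\Psi_2'>0$. The function
$$s\int_0^\infty e^{-sx}\Psi_1(x)\,dx=\int_0^\infty(1-e^{-sx})(-\Psi_1'(x))\,dx$$
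is a Bernstein function. Its reciprocal is therefore the Laplace transform of a nonnegative measure $U$ on $[0,\infty)$ [19, Chapters 1 and 3]. Thus $U*\Psi_1=1$ almost everywhere, and in particular $U$ charges every interval $[0,\epsilon]$.

It follows that $n(x)=e^{-x}(U*\Psi_2')(x)$ is strictly positive and satisfies
$$(e^{-x}\Psi_1)*n=e^{-x}\Psi_2. \tag{3.4}$$
Both $e^{-x}\Psi_1$ and $e^{-x}\Psi_2$ have integral $\int_0^1\psi$. Hence $n$ is a probability density.

Consider the bounded function
$$\Delta(v)=h(Te^{-v})-\int_0^\infty n(x)h(T-Te^{-v-x})\,dx,\qquad v>0.$$
By (3.4), the equation $Kh=0$ reads $\int_0^\infty e^{-x}\Psi_1(x)\Delta(v+x)\,dx=0$ for almost every $v$. Integrating translates of this equation against the finite measure $e^{-x}U(dx)$ gives $\int_0^\infty e^{-x}\Delta(v+x)\,dx=0$. Therefore $\Delta=0$, that is,
$$h(r)=\int_0^\infty n(x)\,h(T-re^{-x})\,dx. \tag{3.5}$$

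The right side of (3.5) is continuous on $(0,T]$, by continuity of translation in $L^1$. We may thus take $h$ continuous there. Then (3.5) also gives $h(0+)=h(T)$, so $h$ attains its supremum at some $r_0\in(0,T]$. Since $n>0$, (3.5) shows that $h$ equals this supremum on $(T-r_0,T]$. Applying (3.5) once more with $r=T$ shows that $h$ is constant. $\square$

### 3.2 Recovery of the coefficients

Subscripts $i=1,2$ now distinguish two triples and the objects built from them.

**Theorem 3.2.** *If two triples satisfy one of* (a)–(d) *and $\mathcal Y_1\equiv\mathcal Y_2$, then they coincide almost everywhere.*

**Proof.** In case (a),
$$\mathcal Y(0,z)=E_\alpha(pzT^\alpha),\qquad \partial_{z_1}\mathcal Y(0,z)=F_\gamma(pz).$$
The first identity gives $p_1=p_2\ne0$, and Theorem 3.1 then gives $\gamma_1=\gamma_2$. Case (b) follows in the same way from $\mathcal Y(z,0)=E_\alpha(\gamma zT^\alpha)$ and $\partial_{z_2}\mathcal Y(z,0)=F_p(\gamma z)$. We treat (c) and (d) in four steps.

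*Step 1: normalization.* The coefficient $c_1(p+w\gamma)$ of Lemma 2.2, for small $w$, shows that $\gamma_1(T)=\gamma_2(T)$ and $p_1(T)=p_2(T)$.

In case (c), the constant $p_i/d_i$ is therefore the same for both triples, and we put $g=d$, $\rho=P$. In case (d), the two velocities have the same sign, and we put $g=|\gamma|$, $\rho=p/g$. Then $\operatorname{Re}\rho$ is strictly monotone.

In both cases $g_i>0$, $g_1(T)=g_2(T)$ and $\rho_1(T)=\rho_2(T)=:\rho_T$. Moreover $y_{g_i(z+w\rho_i)}(T)$ is independent of $i$ for all $z,w\in\mathbb C$. It suffices to prove $g_1=g_2$ and $\rho_1=\rho_2$.

Let $W(t)=t^{-\alpha}(T-t)^{-1-\alpha}$. Define two finite measures on $\mathbb C$ as images under $\rho_i$:
$$\mu_i=(\rho_i)_*\big(g_i^{1/\alpha}dt\big),\qquad\nu_i=(\rho_i)_*\big((\rho_i-\rho_T)Wg_i^{-1}dt\big).$$

*Step 2: $\mu_1=\mu_2$.* In case (c), apply Lemma 2.3 to the real function $g_i(\rho_i-w)$. It shows that
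$$\int(x-w)_+^{1/\alpha}\mu_i(dx)$$
is independent of $i$ for every real $w$. Multiplying by $e^{sw}$, with $s>0$, and integrating in $w$ shows that $\mu_1$ and $\mu_2$ have the same Laplace transform.

In case (d), choose $w_0>0$ so small that $|w\rho_i|<1$ and $|\arg(1+w\rho_i)|<\alpha\pi/2$ for $|w|\le w_0$. The functions
$$V_k(w)=k^{-1}\log|y_{k^\alpha g_i(1+w\rho_i)}(T)|$$
are independent of $i$, subharmonic, and uniformly bounded above on this disc for $k\ge1$. The functions
$$H_i(w)=\operatorname{Re}\int(1+w\zeta)^{1/\alpha}\mu_i(d\zeta)$$
are harmonic. By Lemma 2.3 and Fatou's lemma,
$$H_i(0)=\lim_kV_k(0)\le\frac1{2\pi}\int_0^{2\pi}\min(H_1,H_2)(w_0e^{i\vartheta})\,d\vartheta .$$
Since $H_i(0)$ is the mean of $H_i$ on the circle, $H_1=H_2$ on the circle and hence on the disc. No binomial coefficient $\binom{1/\alpha}m$ vanishes, so $\mu_1$ and $\mu_2$ agree on polynomials in $\zeta$.

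The supports $\rho_i([0,T])$ are graphs over real intervals. Let $\mathcal K$ be their union together with the vertical segments joining them. This compact set has connected complement, and both graphs lie in $\partial\mathcal K$. By the Walsh–Lebesgue theorem [20, Chapter II], real parts of polynomials are then dense in the real continuous functions on $\partial\mathcal K$. As the $\mu_i$ are real, they are equal. In particular, the two graphs are the same arc.

*Step 3: $\nu_1=\nu_2$.* Suppose $v$ is integrable, smooth near $T$, and $v(T)=0$. Then
$$D^\alpha v(T)=\frac1{\Gamma(-\alpha)}\int_0^T(T-t)^{-1-\alpha}v(t)\,dt.$$
Apply this after subtracting $(1+w\rho_T)^{-1}$ from $(1+w\rho)^{-1}$ in the formula for $c_2$. For small $w$ we obtain
$$-g(T)(1+w\rho_T)^2\,c_2\big(g(1+w\rho)\big)=D^\alpha\Big(\frac{\omega_{1-\alpha}}g\Big)(T)-\frac w{\Gamma(-\alpha)\Gamma(1-\alpha)}\int\frac{\nu(d\zeta)}{1+w\zeta}.$$
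The left side is the same for both triples, so $\nu_1$ and $\nu_2$ agree on polynomials. Both measures are carried by one real interval in case (c), and by one arc in case (d). Polynomials are dense in the continuous functions on such a set, by Mergelyan's theorem [20, Chapter II]. Hence $\nu_1=\nu_2$.

*Step 4: recovery of the time variable.* In case (d), $\varkappa=\rho_2^{-1}\circ\rho_1$ is a homeomorphism of $[0,T]$ fixing $T$. It is therefore increasing, with $\varkappa(0)=0$. From $\mu_1=\mu_2$ we get
$$\int_0^tg_1^{1/\alpha}=\int_0^{\varkappa(t)}g_2^{1/\alpha},$$
so $\varkappa\in C^1$. Using also $\nu_1=\nu_2$, we find
$$g_1^{1/\alpha}=(g_2\circ\varkappa)^{1/\alpha}\varkappa',\qquad\frac W{g_1}=\frac{W\circ\varkappa}{g_2\circ\varkappa}\,\varkappa'. \tag{3.6}$$
Eliminating $g_1/(g_2\circ\varkappa)$ gives $W=(W\circ\varkappa)(\varkappa')^{1+\alpha}$. Consequently
$$\int_0^tW^{1/(1+\alpha)}=\int_0^{\varkappa(t)}W^{1/(1+\alpha)}\qquad(t<T).$$
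Thus $\varkappa(t)=t$, which gives $\rho_1=\rho_2$ and $g_1=g_2$.

In case (c), put $x_0=\rho_1(0)\ne\rho_T$. By assumption $\mu_1$ has a bounded density near $x_0$. Hence $\rho_2'\ne0$ wherever $\rho_2=x_0$, since otherwise $\mu_2([x_0-\epsilon,x_0+\epsilon])\ge c\sqrt\epsilon$.

Near $x_0$, the densities of $\mu_i$ and $\nu_i$ are therefore finite sums over the local inverse branches of $\rho_i$. A branch through an interior time contributes functions analytic in a full neighbourhood of $x_0$. No branch passes through $T$. A branch starting at $t=0$ contributes on one side of $x_0$ only, and its contribution to $\nu_i$ is unbounded because $W\asymp t^{-\alpha}$.

Since $\nu_1=\nu_2$, the function $\rho_2$ must also start at $x_0$ and leave it on the same side. On the opposite side only the analytic parts are present, so they agree for the two triples. Subtracting them shows that the contributions of the initial branches agree.

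This is (3.6) for small $t>0$, with $\varkappa=\rho_2^{-1}\circ\rho_1$ defined locally and $\varkappa(0)=0$. As before, $\rho_1=\rho_2$ and $g_1=g_2$ near $0$. Analyticity completes the proof. $\square$

**Theorem 3.3.** *Let $\beta$ be irrational and $0\ne\phi\in L^2(\mathbb R)$. Let $u_1,u_2$ solve the TSFCDE on $\mathbb R$ with datum $\phi$ and $f=0$, for two triples satisfying one of* (a)–(d). *If $u_1(\cdot,T)=u_2(\cdot,T)$, then the triples coincide almost everywhere.*

**Proof.** Since $\phi$ is real and nonzero, $\hat\phi\ne0$ on a subset of $(0,\infty)$ of positive measure. By (2.2), $Y_1=Y_2$ on that set, and hence on $(0,\infty)$ by analyticity. We have
$$Y(\xi)=\sum_{m,n\ge0}a_{mn}\,i^m(-1)^n\xi^{m+n\beta}. \tag{3.7}$$
The exponents are distinct, and only finitely many lie below any bound. Letting $\xi\to0+$ identifies the $a_{mn}$ one at a time. Thus $\mathcal Y_1\equiv\mathcal Y_2$, and Theorem 3.2 applies. $\square$

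**Remark 3.1.** The condition on the first triple in (c) is generic. Replace $\gamma$ by $\gamma+\epsilon td$. The condition then holds whenever $-\epsilon$ is a regular value of the analytic function $(P(t)-P(0))/t$ and is not one of its two endpoint values. This excludes only finitely many $\epsilon$.

## 4 Uniqueness on a bounded interval

For $f\in L^\infty(0,T;L^2(a,b))$, the Galerkin solution of (1.1) (see [21]), extended by zero, satisfies (2.1) on $(a,b)$. Its $L^\infty(0,T;L^2)$ bound follows from the proof of Lemma 2.1 with $m=0$, which applies equally to the dissipative Galerkin matrices.

We will use only (2.1) on a subinterval $I$, so the boundary conditions play no part. We call $f$ *smooth in $x$ on $I$* if $f\in L^\infty(0,T;H^k_{\rm loc}(I))$ for every $k$. The standard facts on pseudodifferential operators used below are in [13, Section 18.1].

**Lemma 4.1.** *Let $u$ solve the TSFCDE on $I$ with a source smooth in $x$ on $I$. Let $u^0$ be the solution on $\mathbb R$ with the same coefficients and datum, and no source. After modification on a null set of times, $u-u^0\in C([0,T];C^\infty(I))$.*

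**Proof.** Put $v=u-u^0$, and suppose $v\in L^\infty(0,T;H^s_{\rm loc}(I))$. This holds for $s=0$. For $\chi\in C_c^\infty(I)$,
$$\chi v=J^\alpha\big(L(\chi v)+R\big),\qquad R=\chi f+[\chi,L]v. \tag{4.1}$$

The low-frequency part of $L(t)$ maps $L^2$ into every Sobolev space. The remaining part is a combination, with bounded coefficients, of three fixed pseudodifferential operators of order at most $\beta$. Their commutators with $\chi$ have order at most $\beta-1$, and are smoothing on functions that vanish near $\operatorname{supp}\chi$. Hence $R\in L^\infty(0,T;H^{s+1-\beta}(\mathbb R))$.

Take the Fourier transform of (4.1). Since $\operatorname{Re}\lambda\le-c|\xi|^\beta$, Lemma 2.1 gives
$$|\widehat{\chi v}(\xi,\cdot)|\le\mathcal E_{-c|\xi|^\beta}*|\hat R(\xi,\cdot)|.$$
By fact 2,
$$(1+|\xi|)^{\beta-1/2}\mathcal E_{-c|\xi|^\beta}(t)\le Ct^{\alpha/(2\beta)-1}\qquad(0<t\le T),$$
and the right side is integrable. Minkowski's inequality yields $\chi v\in L^\infty(0,T;H^{s+1/2})$.

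By induction this holds for every $s$. Continuity in time then follows from (4.1). $\square$

In particular, $u(\cdot,T)$ is well defined on $I$.

**Theorem 4.1.** *Let $\beta$ be irrational and $1<\sigma<1/\alpha$. Consider two triples in $G^\sigma[0,T]$ satisfying one of* (a)–(d). *Let $I$ be an open interval on which $\phi\in L^2(\mathbb R)$ is not $C^\infty$. Let $u_i$ solve the TSFCDE on $I$ with the $i$th triple, datum $\phi$, and a source $f_i$ smooth in $x$ on $I$. If*
$$u_1(\cdot,T)-u_2(\cdot,T)\in C^\infty(I),$$
*then the triples coincide. In particular, this holds for two solutions of* (1.1) *that agree at time $T$ on such an interval $I\subset(a,b)$.*

**Proof.** Let $Z=Y_1-Y_2$, and let $Z(D)$ be the corresponding Fourier multiplier. Lemma 4.1 gives $Z(D)\phi\in C^\infty(I)$.

Consider the open convex cone
$$\mathcal C=\{z\in\mathbb C^2:\operatorname{Re}(z_1\gamma_i+z_2p_i)>0\text{ on }[0,T],\ i=1,2\},$$
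which contains $(0,1)$. By the local uniformity in Lemma 2.2, the functions $c_{n,i}(z)=c_n(z_1\gamma_i+z_2p_i)$ are holomorphic on $\mathcal C$. They are homogeneous of degree $-n$. Write
$$c_{n,1}(w,1)-c_{n,2}(w,1)=\sum_{m\ge0}b_{nm}w^m.$$
Taking $\Lambda=\xi^\beta$ and $w=-i\xi^{1-\beta}$ in (2.3) gives the asymptotic expansion
$$Z(\xi)\sim\sum_{n\ge1,\ m\ge0}b_{nm}(-i)^m\xi^{-n\beta-m(\beta-1)}\qquad(\xi\to+\infty).$$
Its exponents are distinct, because $\beta$ is irrational. Complex conjugation gives the expansion at $-\infty$.

Suppose some $b_{nm}\ne0$, and let $\xi^{-s_0}$ be the leading power that occurs. For each $N>s_0$ we can write $Z=Z_N+O((1+|\xi|)^{-N})$, where $Z_N$ is a finite part of the expansion cut off near $\xi=0$. This is an elliptic symbol of order $-s_0$, and $Z_N(D)\phi\in H^N_{\rm loc}(I)$. Elliptic regularity gives $\phi\in H^{N-s_0}_{\rm loc}(I)$ for every $N$, contrary to the hypothesis.

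So every $b_{nm}$ vanishes. By homogeneity and analytic continuation, $c_{n,1}=c_{n,2}$ on $\mathcal C$ for all $n$. The case $n=1$ shows that $\gamma(T)$ and $p(T)$ are common to both triples.

Put $z^0=(0,1/p(T))$ in cases (a) and (c), and $z^0=(1/\gamma(T),0)$ in cases (b) and (d). Then both functions $z^0_1\gamma_i+z^0_2p_i$ are real and positive. Fix $\vartheta$ with $\sigma\alpha\pi/2<\vartheta<\pi/2$. For $z$ near $z^0$, their perturbations $z_1\gamma_i+z_2p_i$ have arguments of modulus less than $\pi/2-\vartheta$. By Lemma 2.1, the entire function
$$\Phi(\Lambda)=\mathcal Y_1(-\Lambda z)-\mathcal Y_2(-\Lambda z)$$
is bounded by $2$ in the sector $|\arg\Lambda|\le\vartheta$.

For $\Lambda>0$, Lemma 2.2 gives $|\Phi(\Lambda)|\le2C^NN^{\sigma\alpha N}\Lambda^{-N}$ for every $N$. Optimizing in $N$, we obtain
$$|\Phi(\Lambda)|\le C\exp\big(-c\Lambda^{1/(\sigma\alpha)}\big).$$
We conclude by Watson's classical argument. The function $\Phi(\zeta^{2\vartheta/\pi})$ is bounded in the right half-plane. It decays faster than any exponential on the positive axis, since $2\vartheta>\sigma\alpha\pi$. By the Phragmén–Lindelöf principle it vanishes identically.

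Hence $\mathcal Y_1=\mathcal Y_2$ on an open subset of $\mathbb C^2$, and so everywhere. Theorem 3.2 finishes the proof. $\square$

## 5 Examples

**Example 1 (a reversing flow).** Let $d_\pm$ be constant and $\gamma(t)=2t/T-1$. For $\alpha=1$, the snapshot on the line is the same as with no flow. For $\alpha<1$, formula (3.2) gives $\int_0^1\psi=S(1)=(1-\alpha)/(2\alpha)$, and (3.1) becomes
$$F_\gamma(z)=\frac{1-\alpha}{\alpha T}\int_0^Tt\,\mathcal E_z(t)\,dt .$$
The part of the snapshot that is linear in $\gamma$ is thus nonzero for every $\alpha<1$, and it carries the factor $1-\alpha$.

**Example 2 (variable velocity and diffusion).** Shift the coefficients of the second test problem in [4] in time:
$$d_+=9\sin(t+t_0),\qquad d_-=4\sin(t+t_0),\qquad\gamma=-(t+t_0),\qquad0<t_0<\pi-T .$$
Then $P'<0$, so the condition in (c) holds. Let $\beta$ be irrational, let $\phi$ be the indicator of an interval compactly contained in $(a,b)$, and let $f=0$. For every $\alpha\in(0,1)$, the snapshot near one jump of $\phi$ distinguishes this triple from all other analytic triples with constant $d_+/d$.

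The singularity of $\phi$ cannot be dropped from Theorem 4.1. If $\phi$ is smooth on $I$, then $u\equiv\phi$ solves the equation on $I$ for every triple, with the admissible source $f=-L\phi$.

**Example 3 (rational order).** Let $\beta=m_0/n_0$ in lowest terms, so that $m_0\ge3$ and $n_0\ge2$. In the setting of Theorem 3.3 and case (a), uniqueness still holds if $h=\gamma_1-\gamma_2$ is a polynomial of degree less than $n_0$.

Indeed, in (3.7) the exponents $\beta$ and $1+n\beta$, for $n<n_0$, each arise from only one pair of indices. So $p_1=p_2$, and the measure (3.3) annihilates $t^{\alpha n}$ for $n<n_0$. The polynomial $(Kh)(T-t)$ has degree less than $n_0$ and vanishes at $t=0$. It therefore has at most $n_0-2$ sign changes $t_j$ in $(0,T)$.

Testing (3.3) against $(T^\alpha-t^\alpha)\prod_j(t^\alpha-t_j^\alpha)$ gives $Kh=0$. Testing against $1$ then gives $\int h=0$, and so $h=0$ by (3.1) and Theorem 3.1. For $\beta=1.3$, this covers all polynomial velocities of degree at most nine.

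## 6 Conclusions

For $0<\alpha<1$ and irrational $\beta$, one snapshot of a nonzero source-free solution on the line determines the coefficients of the TSFCDE within each of the classes (a)–(d). For coefficients of Gevrey order less than $1/\alpha$, the same information is contained in the snapshot modulo smooth functions near any singularity of the initial datum. It therefore survives both the boundary conditions in (1.1) and an unknown source that is smooth in space there.

We have not proved uniqueness for arbitrary triples, and for rational $\beta$ we have only the partial result of Example 3. Stability estimates and numerical reconstruction are also left open. The fast scheme of [4] is a natural forward solver for the latter.
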